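# The Locality Gap of Swap Based Local Search for the Hard Capacitated k-Median Problem

Claude

*Autonomous unpublished manuscript*

**Keywords:** approximation algorithm, local search, locality gap, capacitated k-median problem

**Abstract.** Swap based local search for the metric hard capacitated $k$-median problem keeps $\beta k$ facilities open and is compared with the best solution on $k$ facilities. Earlier analyses need $\beta\ge 8/3$. We ask how the locality gap depends on $\beta$ and on the swap size $p$. For uniform capacities and every fixed $\beta>1$, we show that the gap tends to exactly $(\beta+1)/(\beta-1)$ as $k\to\infty$, for every $p=o(k)$. Single swaps attain this factor, up to $\epsilon$, in polynomial time. Thus the true factor of the $3k$-facility algorithm of Grover, Gupta and Pancholi is $2$ rather than $5$. With no extra facility the gap is $\Theta(k/p)$, even on a line. For non-uniform capacities and $p=o(k)$, the gap is unbounded for $\beta\le2$. For $\beta>2$ it tends to $\beta/(\beta-2)$, provided that also $p\to\infty$.

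## 1 Introduction

In the hard capacitated $k$-median problem (CkM), we open at most $k$ facilities in a metric space, each at most once, and assign unit demand clients to them within their capacities. The total distance is to be minimized. The usual relaxations allow either more facilities or larger capacities.

**Cardinality violation:** Aardal *et al.* [1] obtained a $(7+\epsilon)$ factor with $2k$ facilities. Li [11, 12] showed that $(1+\epsilon)k$ facilities suffice for a constant factor when capacities are uniform. With the same number of facilities, Dai and Li [5] obtained $O(1/\epsilon^5)$ for non-uniform capacities, and Cheng, Mo and Ding [4] obtained essentially $7+2\ln(1/\epsilon)$ for uniform capacities.

**Capacity violation:** Constant factors are also known with $k$ facilities whose capacities are exceeded by a factor of $1+\epsilon$ [3, 5, 6].

**Local search:** The simplest algorithm keeps a fixed number of facilities open and swaps them while the cost decreases. Korupolu *et al.* [10] proved a $(1+\alpha)$ factor with $(5+5/\alpha)k$ facilities. Grover, Gupta and Pancholi [8] gave $5+\epsilon$ with $3k$ facilities and $3+\epsilon$ with $3.5k$ facilities, and noted the factor $3+2/p$ for $p$-swaps with $3k$ facilities. Gupta and Pancholi [9] gave $3+\epsilon$ with $8k/3$ facilities using multiple swaps. The analyses in [8, 9] never close a heavily loaded facility, and so they must open enough facilities to have $k$ lightly loaded ones.

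The authors of [8] ask whether local search can work with $(1+\epsilon)k$ facilities, and whether it can handle non-uniform capacities. We ask a sharper question: *what exactly does an extra facility buy for swap based local search, and can larger swaps take its place?* We know of no earlier tight bound for the capacitated problem at any cardinality violation.

For $1\le p\le k\le m$, let $\Gamma_p(m,k)$ be the worst ratio between a $p$-swap local optimum on $m$ facilities and the optimum on $k$ facilities, over all instances with uniform capacities. Our main result consists of the following two theorems.

**Theorem 1.** *For uniform capacities,*
$$\Gamma_p(m,k)\le 1+\frac{2k}{m-k+p}.$$
*For every $\beta>1$ and $\epsilon>0$, single swaps on $\lfloor\beta k\rfloor$ facilities reach a solution within a factor $\frac{\beta+1}{\beta-1}+\epsilon$ of the optimum in polynomial time.*

**Theorem 2.** *Fix $\beta>1$ and let $p=p(k)=o(k)$. Then*
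$$\lim_{k\to\infty}\Gamma_p(\lfloor\beta k\rfloor,k)=\frac{\beta+1}{\beta-1}.$$

| Facilities | Earlier local search factor | Exact gap as $k\to\infty$ |
|---|---|---|
| $(1+\epsilon)k$ | none | $1+2/\epsilon$ |
| $8k/3$ | $3+\epsilon$, multiple swaps [9] | $11/5$ |
| $3k$ | $3+2/p+\epsilon$ [8] | $2$ |
| $3.5k$ | $3+\epsilon$ [8] | $9/5$ |

Without capacities, larger swaps reduce the gap from $5$ to $3+2/p$ [2]. Here they do not change the limit until their size is linear in $k$. At that size they do: for $p=\lceil\theta k\rceil$, the bound of Theorem 1 tends to $1+2/(\beta-1+\theta)$.

Theorem 1 is also nearly tight when there are few extra facilities.

**Theorem 3.** *Let $m\ge k\ge3$ and $1\le p\le k$.*

*(a) $\Gamma_1(m,k)\ge 1+\frac{2(k-1)}{m-k+2}$.*

*(b) $\Gamma_p(k,k)\ge (k-1)/p$, even for points on a line with capacity $2$.*

The bound in (a) is that of Theorem 1 with $k-1$ in place of $k$. Part (b) and Theorem 1 give $\Gamma_p(k,k)=\Theta(k/p)$.

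Let $\Gamma^*_p(m,k)$ be the corresponding gap for arbitrary capacities. Its threshold lies at $2k$ facilities.

**Theorem 4.** *If $m'=(1-2/p)m>2k$, then $\Gamma^*_p(m,k)\le m'/(m'-2k)$. Moreover, fix $\beta\ge1$ and let $k\to\infty$ with $p=o(k)$.*

*(a) If $\beta\le2$, then $\Gamma_p^*(\lfloor\beta k\rfloor,k)\to\infty$.*

*(b) If $\beta>2$ and $p\to\infty$, then $\Gamma_p^*(\lfloor\beta k\rfloor,k)\to\beta/(\beta-2)$.*

These lower bounds apply to the swap neighborhood only. For $\beta$ close to $1$, they show that the algorithm of [4] has a better guarantee than swaps can have.

**High Level Idea:** For Theorem 1, we view a swap as a greedy addition followed by a greedy deletion, which makes it unnecessary to classify facilities by load. Both steps use known tools. The first is the supermodularity of the transportation cost [13], which we derive by path decomposition as in [10]. The second is Li's conversion of soft solutions into hard ones [11]. Cheng *et al.* [4] also use greedy additions, and they use Li's conversion to analyze greedy deletion.

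The main new ingredient is the matching lower bound. We place about $k$ completely full facilities on a locally sparse graph. Closing one of them starts chains of displaced clients, and sparsity forces almost every chain to be expensive, even when the whole assignment is recomputed. The remaining facilities are lightly loaded and are made just expensive enough to close. This second part develops the star in the tight example of Arya *et al.* [2].

The upper bound of Theorem 4 cuts a transportation forest into small pieces. Friggstad and Wu [7] use this idea in their tight analysis of a local search for capacitated facility location with uniform opening costs, and it also appears in [4]. We adapt it to a fixed number of open facilities.

## 2 Notation and preliminaries

### 2.1 Capacitated k-median problem

An instance has facilities $\mathcal F$ with positive integer capacities, unit demand clients $\mathcal C$, and a metric $c$ on $\mathcal F\cup\mathcal C$. Several clients and facilities may share a location. In the uniform case every capacity equals $U$.

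A set $R\subseteq\mathcal F$ is *feasible* if its total capacity is at least $|\mathcal C|$. In that case $\pi_R$ denotes a cheapest assignment to $R$ that respects the capacities, and $cost(R)$ is its cost. Both are found by solving a transportation problem. Infeasible sets have infinite cost. The *load* of a facility is the number of clients assigned to it.

We assume that some set of at most $k$ facilities is feasible. Let $\mathcal O$ be a cheapest such set, and let $opt=cost(\mathcal O)$.

### 2.2 Local search paradigm

A *$p$-swap* replaces $A\subseteq\mathcal S$ by $B\subseteq\mathcal F\setminus\mathcal S$, where $0\le|A|=|B|\le p$. A feasible set $\mathcal S$ is *$p$-locally optimal* if no $p$-swap lowers its cost. The gaps $\Gamma_p(m,k)$ and $\Gamma^*_p(m,k)$ are the suprema of $cost(\mathcal S)/opt$ over such sets of size $m$, with $0/0$ read as $1$.

### 2.3 Adding and deleting facilities

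The two lemmas of this subsection hold for arbitrary capacities.

Given feasible sets $R$ and $R'$, draw an arc from $\pi_R(j)$ to $\pi_{R'}(j)$ for each client $j$. By flow decomposition, the arcs can be partitioned into cycles and paths so that every path starts at a facility whose load is larger in $\pi_R$ and ends at one whose load is larger in $\pi_{R'}$.

To *switch* a path or cycle is to reassign its clients from $\pi_R$ to $\pi_{R'}$. After any subfamily is switched, the load of each facility lies between its loads in the two assignments. Hence the capacities are respected.

**Lemma 1.** *Let $R\subseteq R'$ be feasible. There are numbers $w_i$, $i\in R'\setminus R$, with sum $cost(R)-cost(R')\ge 0$, such that*
$$cost(R\cup Z)\le cost(R)-\sum_{i\in Z}w_i\qquad\text{for all }Z\subseteq R'\setminus R.$$

*Proof.* A facility $i\in R'\setminus R$ has no outgoing arc, so it occurs only as the end of paths. Let $w_i$ be the saving from switching these paths. Switching them for all $i\in Z$ gives the inequality.

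Let $w_0$ be the saving from switching the remaining paths and cycles, so that $w_0+\sum_i w_i=cost(R)-cost(R')$. Switching only these gives an assignment to $R$, so $w_0\le0$. The inequality for $Z=R'\setminus R$ gives $w_0\ge0$. □

**Lemma 2.** *Let $R$ be feasible and $1\le q\le k$. There is $B\subseteq\mathcal O\setminus R$ with $|B|\le q$ and*
$$cost(R\cup B)\le\Big(1-\frac qk\Big)cost(R)+\frac qk\,opt.$$

*Proof.* Apply Lemma 1 with $R'=R\cup\mathcal O$. There are at most $k$ weights, and their sum is at least $\max\{0,cost(R)-opt\}$. Let $B$ consist of the $q$ facilities of largest weight, or of all of them if there are fewer than $q$. Then $B$ carries at least a $q/k$ fraction of the sum. □

## 3 $\left(\frac{\beta+1}{\beta-1}+\epsilon,\ \beta\right)$ algorithm

Capacities are uniform in this section. The algorithm starts from any $m=\lfloor\beta k\rfloor$ facilities and repeatedly performs the best single swap. It stops at a local optimum or after the number of steps given below. If $|\mathcal F|<m$, it simply opens every facility.

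### 3.1 Analysis

The next lemma is Li's conversion [11, Theorem 1.2] applied to a subset of the facilities, as in [4, Lemma 7.1]. We include the short proof.

**Lemma 3.** *Every feasible set $R$ has a subset $T$ with $|T|\le k$ and $cost(T)\le cost(R)+2\,opt$.*

*Proof.* Consider the transportation problem in which each $o\in\mathcal O$ sends its load in $\pi_{\mathcal O}$ to $R$, and each $i\in R$ receives at most $U$. Sending one unit from $\pi_{\mathcal O}(j)$ to $\pi_R(j)$ for every client $j$ costs at most $opt+cost(R)$. Let $y$ be an optimal extreme point. It is integral.

View the support of $y$ as a bipartite graph on disjoint copies of $\mathcal O$ and $R$. It contains no path between two facilities of $R$ that both receive less than $U$. Otherwise we could alternately increase and decrease $y$ along the path, in either direction, and $y$ would not be extreme.

So a nontrivial component with $r$ vertices in $R$ and $b$ vertices in $\mathcal O$ carries more than $(r-1)U$ units. It carries at most $bU$ units, which gives $r\le b$. Hence the set $T$ of facilities that receive flow has size at most $k$.

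Send each client to its facility in $\mathcal O$ and then along $y$. By the triangle inequality, this assignment costs at most $opt+(opt+cost(R))$. □

**Lemma 4.** *Let $\gamma=1+2k/(m-k+p)$. Every set $\mathcal S$ of $m$ facilities has a $p$-swap whose result $\mathcal S'$ satisfies*
$$cost(\mathcal S')-\gamma\,opt\le\Big(1-\frac pk\Big)\big(cost(\mathcal S)-\gamma\,opt\big).\tag{1}$$

*Proof.* The set $\mathcal S$ is feasible since $m\ge k$. Take $B$ from Lemma 2 with $R=\mathcal S$ and $q=p$, and let $b=|B|$. We claim that $b$ facilities can be deleted from $\mathcal S\cup B$ at an additional cost of at most $2p\cdot opt/(m-k+p)$.

This is trivial if $b=0$. Otherwise take $T\subseteq\mathcal S\cup B$ from Lemma 3, and apply Lemma 1 to this pair of sets. We get at least $m+b-k$ weights, whose sum lies in $[0,2\,opt]$. Let $A$ consist of the $b$ facilities of smallest weight, and let $Z$ consist of the other facilities outside $T$. Lemma 1 gives
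$$cost((\mathcal S\cup B)\setminus A)-cost(\mathcal S\cup B)\le\sum_{i\in A}w_i\le\frac{2b\cdot opt}{m-k+b}\le\frac{2p\cdot opt}{m-k+p}.$$
This proves the claim.

The resulting set $\mathcal S'$ has $m$ facilities, at most $p$ of them new, and
$$cost(\mathcal S')\le\Big(1-\frac pk\Big)cost(\mathcal S)+\frac pk\,opt+\frac{2p\cdot opt}{m-k+p}=\Big(1-\frac pk\Big)cost(\mathcal S)+\frac pk\,\gamma\,opt.$$
This is (1). □

*Proof of Theorem 1.* At a local optimum we have $cost(\mathcal S')\ge cost(\mathcal S)$, so (1) gives $cost(\mathcal S)\le\gamma\,opt$.

For $p=1$ and $m=\lfloor\beta k\rfloor$ we have $m-k+1>(\beta-1)k$, so $\gamma<(\beta+1)/(\beta-1)$. Scale the distances to integers, assume $\epsilon<1$, and let $\mathcal S_0$ be the initial set, which we may take to have positive cost. By (1), after $\lceil k\ln(cost(\mathcal S_0)/\epsilon)\rceil$ best swaps the cost is at most $\gamma\,opt+\epsilon$. This is at most $(\gamma+\epsilon)opt$ if $opt\ge1$. If $opt=0$, the cost is $0$ by integrality. □

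## 4 Tight examples

Each example is a union of gadgets with shortest path distances. Every distance is truncated at a number $M$ larger than the cost of our local solution, so distinct gadgets are at distance $M$. A cheaper solution would have to serve each gadget from inside, at untruncated distances. We can therefore compare costs gadget by gadget.

### 4.1 Locally sparse graphs

We need a standard property of random regular graphs.

**Lemma 5.** *For positive integers $g,h$ and $\eta>0$ there is $\alpha>0$ with the following property. For every $N$ there is a bipartite multigraph, with $hN$ vertices of degree $g$ on the left and $gN$ vertices of degree $h$ on the right, in which any $z\le\alpha N$ vertices span at most $(1+\eta)z$ edges.*

*Proof.* Match the $ghN$ half-edges of the two sides uniformly at random. A set of $z\le N$ vertices has at most $ghz$ half-edges on each side. Any $t$ given left half-edges are all matched into the set with probability at most $(z/N)^t$. So the set spans more than $(1+\eta)z$ edges with probability at most $2^{ghz}(z/N)^{(1+\eta)z}$.

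There are at most $(e(g+h)N/z)^z$ sets of size $z$. The probability that one of them fails is therefore at most
$$\big(e(g+h)2^{gh}(z/N)^\eta\big)^z.$$
For small enough $\alpha\le 1$, this is at most $3^{-z}$ whenever $z\le\alpha N$. Finally, $\sum_{z\ge1}3^{-z}<1$. □

Fix integers $a\ge4$ and $d,D\ge a$ with $D+2\le2d-4$. Put
$$\lambda=D+2,\qquad \delta=\frac1a,\qquad \tau=\frac{\lambda}{2(a-2)}.$$
The local solution will use facilities of capacity $d$, and the reference solution facilities of capacity $D$. The uniform case is $d=D$.

We build two gadgets. In each, closing a small set $A$ and opening a small set $B$ changes the cost by at least $\lambda(|A|-|B|)$. Hence nothing is gained by swapping within a gadget or by moving facilities between them.

### 4.2 The heavy gadget

Apply Lemma 5 with $g=d$, $h=D$ and $\eta=1/(2ad)$, and call the resulting constant $\alpha_1$. The graph $H$ has a side $X$ of $DN$ vertices of degree $d$ and a side $Y$ of $dN$ vertices of degree $D$. Each vertex is a facility whose capacity equals its degree. On each edge $xy$ we place one client, at distance $1$ from $x\in X$ and $\delta$ from $y\in Y$.

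With $X$ open, every client pays $1$ and every facility is full, so the cost is $dDN$. With $Y$ open, the cost is $\delta dDN$.

**Lemma 6.** *If $A\subseteq X$, $B\subseteq Y$ and $2ad|A|\le\alpha_1N$, then in the heavy gadget*
$$cost((X\setminus A)\cup B)-cost(X)\ge\lambda(|A|-|B|).$$

*Proof.* We may assume that the new set is feasible. Let $\pi$ be its optimal assignment. Define the *excess* of a client $j$ by
$$e_j=\begin{cases}c(j,\pi(j))-1&\text{if }\pi(j)\in X,\\ c(j,\pi(j))-\delta&\text{if }\pi(j)\in B.\end{cases}$$
At most $D|B|$ clients are assigned to $B$, so
$$cost((X\setminus A)\cup B)-cost(X)\ge\sum_je_j-D|B|.\tag{2}$$

Every edge of $H$ has length $1+\delta$. For the client $j$ on an edge $xy$ there are three cases.

1. If $\pi(j)\in\{x,y\}$, then $e_j=0$.
2. If $\pi(j)$ is a neighbor of $y$ other than $x$, then $c(j,\pi(j))=1+2\delta$ and $e_j=2\delta$.
3. Otherwise $\pi(j)$ is a vertex of $X$ at distance at least $3$, or a vertex of $Y$ at distance at least $2+\delta$. Then $e_j\ge2$.

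Each facility of $X\setminus A$ was full, so at least as many clients leave it as arrive at it. Match every arriving client to a distinct leaving client, which it is said to *displace*.

Start at a client of a facility in $A$, pass to the client it displaces, and continue in this way. The matching is injective, and no client of $A$ is displaced. So we obtain $d|A|$ disjoint finite *chains*, each ending with a client assigned to $B$. Call a chain *cheap* if its total excess is less than $2$.

**Claim 1.** *The number $t$ of cheap chains is at most $2|A|+|B|$.*

*Proof of the claim.* Consider a cheap chain whose clients lie on the edges $x_1y_1,\dots,x_\ell y_\ell$. Case 3 does not occur in it. Thus $x_{i+1}$ is adjacent to $y_i$ for $i<\ell$, and $y_\ell\in B$. The excess of the chain is $2\delta(\ell-1)<2$, so $\ell\le a$.

The chain therefore gives a walk $x_1,y_1,\dots,x_\ell,y_\ell$ in $H$ on at most $2a$ vertices. The walk starts in $A$, never returns to $A$, and ends in $B$. Distinct chains have distinct first edges.

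Let $Q$ be the union of these walks, and let $z$ be its number of vertices. Then $z\le2at\le2ad|A|\le\alpha_1N$. Every component of $Q-A$ meets $B$, so $Q-A$ has at least $z-|A|-|B|$ edges. A further $t$ edges of $Q$ are incident with $A$. By Lemma 5,
$$t+z-|A|-|B|\le(1+\eta)z.$$
Since $\eta z\le|A|$, the claim follows. □

All excesses are non-negative, so $\sum_je_j\ge2(d|A|-2|A|-|B|)$. By (2), the change in cost is at least $(2d-4)|A|-(D+2)|B|\ge\lambda(|A|-|B|)$. □

### 4.3 The light gadget

Apply Lemma 5 with $g=a$, $h=D$ and $\eta=1$, and call the resulting constant $\alpha_2$. The graph has a side $X'$ of $DN'$ vertices of degree $a$ and a side $Y'$ of $aN'$ vertices of degree $D$. The vertices are facilities, of capacity $d$ in $X'$ and $D$ in $Y'$. On each edge we place one client, at distance $\tau$ from both ends. With either side open, the cost is $\tau aDN'$.

**Lemma 7.** *If $A\subseteq X'$, $B\subseteq Y'$ and $|A|+|B|\le\alpha_2N'$, then in the light gadget*
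$$cost((X'\setminus A)\cup B)-cost(X')\ge\lambda(|A|-|B|).$$

*Proof.* Every client pays at least $\tau$, and a client on an edge with both ends closed pays at least $3\tau$. Of the $a|A|$ edges at $A$, at most $2(|A|+|B|)$ end in $B$. So the change in cost is at least
$$2\tau\big((a-2)|A|-2|B|\big)=\lambda|A|-\frac{2\lambda}{a-2}|B|\ge\lambda(|A|-|B|).\qquad\square$$

### 4.4 Combining the gadgets

**Lemma 8.** *Let $\rho\in[1,2)$ be rational, $\beta>\rho$ and $\epsilon>0$. There are $\theta>0$ and integers $d$ and $D=\rho d$ such that the following holds for all large $k$. Some instance with capacities in $\{d,D\}$ has a $\lfloor\theta k\rfloor$-locally optimal set $\mathcal S$ of $\lfloor\beta k\rfloor$ facilities with*
$$\frac{cost(\mathcal S)}{opt}\ge1+\frac2{\beta-\rho}-\epsilon.$$

*Proof.* Take $a\ge4$, and then a large $d\ge a$ for which $D=\rho d$ is an integer, $D>a\beta$ and $D+2\le2d-4$. This is possible because $\rho<2$. With $m=\lfloor\beta k\rfloor$, put
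$$N=\Big\lfloor\frac{k-D-am/D}{d}\Big\rfloor,\qquad N'=\Big\lfloor\frac mD\Big\rfloor-N,\qquad r=m-D\Big\lfloor\frac mD\Big\rfloor<D.$$
Let $\kappa=1-a\beta/D\in(0,1)$. As $k\to\infty$, we have $dN/k\to\kappa$ and $DN'/k\to\beta-\rho\kappa>0$. So $N$ and $N'$ both grow linearly in $k$.

The instance consists of the heavy gadget, the light gadget, and $r$ isolated points. Each isolated point holds one client and one facility of capacity $d$.

Let $\mathcal S$ consist of $X$, $X'$ and the isolated facilities. Then $|\mathcal S|=m$. The reference solution consists of $Y$, $Y'$ and the isolated facilities. Its size is
$$dN+aN'+r\le(k-D-am/D)+am/D+D=k.$$

*Local optimality.* Choose $\theta>0$ such that $2ad\,\theta k\le\alpha_1N$ and $2\theta k\le\alpha_2N'$ for all large $k$. An improving swap cannot close an isolated facility. For any other swap $(A,B)$ of size at most $\theta k$, apply Lemmas 6 and 7 to its parts in the two gadgets. The total change in cost is at least $\lambda(|A|-|B|)=0$.

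*The ratio.* Write $\nu=a\tau/D=\frac{a(D+2)}{2(a-2)D}$. As $k\to\infty$,
$$\frac{cost(\mathcal S)}{opt}\ge\frac{dDN+\tau aDN'}{\delta dDN+\tau aDN'}\longrightarrow\frac{\kappa+\nu(\beta-\rho\kappa)}{\kappa/a+\nu(\beta-\rho\kappa)}.$$
By choosing $a$ large and then $d$ large, we bring $1/a$, $\kappa$ and $\nu$ arbitrarily close to $0$, $1$ and $1/2$ respectively. The limit then exceeds $1+2/(\beta-\rho)-\epsilon$. □

*Proof of Theorem 2.* Theorem 1 gives the upper bound. Lemma 8 with $\rho=1$ gives the lower bound, since $p\le\theta k$ for all large $k$. □

### 4.5 Few extra facilities

Let $b=k-1\ge2$ and $U=2w$, where $w$ is a positive integer. The *line gadget* has facilities at the points
$$o_1=-1,\qquad o_i=2(i-1)\ \ (1<i<b),\qquad o_b=2b-1,\qquad s_i=2i-1\ \ (1\le i<b).$$
There are $w$ clients at each of $o_1$ and $o_b$, and $2w$ clients at every other $o_i$.

Opening all the $o_i$ costs nothing. In the local solution, $s_i$ serves $w$ clients from $o_i$ and $w$ clients from $o_{i+1}$. The clients at each $o_i$ then pay $U$ in total, so the cost is $Ub$.

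**Claim 2.** *In the line gadget, (i) any set of at most $b-1$ facilities costs at least $Ub$, and (ii) any set containing at most $q$ of the $o_i$ costs at least $U(b-q)$.*

*Proof.* (i) There are $U(b-1)$ clients, so in a feasible set of this size every facility is full. Take a non-integer point of $(-1,2b-1)$. The number of clients to its left is congruent to $w$ modulo $2w$. The number served by facilities to its left is a multiple of $2w$. So at least $w$ clients cross the point. The interval has length $2b$, and hence the cost is at least $2bw=Ub$.

(ii) If $o_i$ is closed, each of its clients travels at least $2$ when $i\in\{1,b\}$, and at least $1$ otherwise. Together they pay at least $U$. □

*Proof of Theorem 3.* (a) Let $w=m-k+2$. Add a star with $w$ rays of length $2w$, as in [2]. It has a facility at its center, a facility at the end of each ray, and a client at the middle of each ray.

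Let $\mathcal S$ consist of the $s_i$ and the ends of the rays. Then $|\mathcal S|=(k-2)+w=m$ and $cost(\mathcal S)=2w(k-1)+w^2$. The $o_i$ and the center form a solution on $k$ facilities of cost $w^2$. The ratio is therefore at least $1+2(k-1)/w$.

No client of the star can pay less than $w$. By Claim 2(i), an improving single swap must thus open some $o_i$ and close the end of a ray. By Claim 2(ii), this saves at most $U$ on the line. The client of that ray pays $2w=U$ more. So $\mathcal S$ is $1$-locally optimal.

(b) Let $w=1$. Far away on the same line, add two points at distance $2p$ from each other, each holding a client and a facility. Let $\mathcal S$ consist of the $s_i$ and these two facilities. Then $|\mathcal S|=k$ and $cost(\mathcal S)=2(k-1)$. Opening the $o_i$ and one of the two new facilities shows that $opt\le2p$.

By Claim 2(i), an improving $p$-swap must close one of the two new facilities, which costs at least $2p$. By Claim 2(ii), it saves at most $2p$. So $\mathcal S$ is $p$-locally optimal. □

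## 5 Non-uniform capacities

With arbitrary capacities, single swaps fail for every $m\ge k\ge3$. Put $m-1$ clients, $m-1$ facilities of capacity $1$ and one facility of capacity $m-1$ at a single point. Far away, put two clients at distance $1$ from each other, each with its own facility of capacity $2$. The unit facilities, together with one of the last two, form a $1$-locally optimal set of cost $1$, while $opt=0$. We therefore consider larger swaps.

**Lemma 9.** *Let a forest have bipartition $(V,W)$, and let $p\ge2$. Write $\partial A$ for the set of neighbors of $A\subseteq V$. There are disjoint sets $A_1,A_2,\ldots\subseteq V$, each of size at most $p$, with*
$$\sum_i(|A_i|-|\partial A_i|)\ge|V|-|W|-\frac{2|V|}p.$$

*Proof.* Let $h=\lfloor p/2\rfloor+1$, so that $h>p/2$ and $2h-2\le p$. Root every tree, and let the weight of a subtree be its number of vertices in $V$. As long as possible, choose a deepest vertex $v$ whose subtree has weight at least $h$. Each child subtree of $v$ has weight at most $h-1$.

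1. If $v\in V$, form one group from the $V$-vertices of each child subtree. Remove these subtrees and $v$.
2. If $v\in W$, choose child subtrees of total weight between $h$ and $2h-2$. Form one group from their $V$-vertices and remove these subtrees, keeping $v$.

At the end, form one group from the $V$-vertices of each remaining tree and remove that tree.

A vertex of $V$ that remains never loses a neighbor. So the neighbors of each group lie in the subtrees removed with it, except for $v$ in case 2. Also, every vertex of $V$ lies in a group, except for $v$ in case 1. The sum is therefore at least $|V|-|W|$ minus the number of rounds. Each round removes at least $h$ vertices of $V$, so there are at most $2|V|/p$ rounds. □

*Proof of Theorem 4.* Let $\mathcal S$ be a $p$-locally optimal set of size $m$, and suppose that $m'>2k$. In particular $p\ge3$.

Decompose the arcs from $\pi_{\mathcal S}$ to $\pi_{\mathcal O}$ as in Section 2.3, and replace each path by a direct arc between its ends. This transports the surplus of the facilities whose load is larger in $\pi_{\mathcal S}$ to those whose load is larger in $\pi_{\mathcal O}$. By the triangle inequality, it costs at most $cost(\mathcal S)+opt$. Let $y$ be an optimal extreme point of this transportation problem. It is integral, and its support is a forest.

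Restrict the forest to $V=\mathcal S\setminus\mathcal O$ and $W=\mathcal O\setminus\mathcal S$, keeping isolated vertices. For $A\subseteq V$, let $y(A)$ be the cost of all the flow that leaves $A$, including the flow into $\mathcal S\cap\mathcal O$.

The facilities of $A$ send away their entire load. If we move their clients according to $y$, every receiving facility stays within its load in $\pi_{\mathcal O}$. Hence
$$cost((\mathcal S\setminus A)\cup\partial A)\le cost(\mathcal S)+y(A).\tag{3}$$

We have $|V|-|W|\ge m-k$ and $|V|\le m$. So the groups of Lemma 9 satisfy
$$\sum_i(|A_i|-|\partial A_i|)\ge m'-k>0,\qquad \sum_iy(A_i)\le cost(\mathcal S)+opt.$$
Averaging over the groups with $|A_i|>|\partial A_i|$, we find a group $A$ for which $q=|A|-|\partial A|$ satisfies $1\le q\le p$ and
$$y(A)\le q\,\frac{cost(\mathcal S)+opt}{m'-k}.\tag{4}$$

The set $(\mathcal S\setminus A)\cup\partial A$ has $m-q$ facilities. Add at most $q$ facilities of $\mathcal O$ by Lemma 2, and then reopen facilities of $A$ until the size is $m$. Only facilities of $A$ have been closed, so the result is obtained from $\mathcal S$ by a $p$-swap. Local optimality and (3) give
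$$cost(\mathcal S)\le\Big(1-\frac qk\Big)cost(\mathcal S)+\frac qk\,opt+y(A).$$
Together with (4), this yields
$$\frac{cost(\mathcal S)-opt}{k}\le\frac{cost(\mathcal S)+opt}{m'-k},$$
that is, $(m'-2k)\,cost(\mathcal S)\le m'\,opt$. This proves the first assertion.

For (a) with $\beta=1$, use Theorem 3(b). For (a) with $1<\beta\le2$, use Lemma 8 with $\rho$ tending to $\beta$ from below.

For (b), Lemma 8 with $\rho$ tending to $2$ shows that the lower limit is at least $1+2/(\beta-2)=\beta/(\beta-2)$. Since $m'/k\to\beta$, the first assertion gives the matching upper limit. □

## 6 Conclusion and future work

For swaps of sublinear size, the limiting locality gap with $\beta k$ facilities is $1+2/(\beta-1)$ for uniform capacities and $\beta>1$. For arbitrary capacities, growing swap size and $\beta>2$, it is $1+2/(\beta-2)$. In both cases the gap is unbounded at the threshold.

Two questions remain open. When the capacities differ by a factor of at most $\rho\in(1,2)$ and $\beta>\rho$, Lemma 8 gives the lower bound $1+2/(\beta-\rho)$, and we do not know whether it is tight. We also do not know the exact gap for arbitrary capacities and a fixed swap size $p\ge2$.
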